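# A MULTISCALE, PARTITION-BASED APPROACH TO MINIMAX SOBOL' INDEX ESTIMATION WITHOUT A FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately Sobol' indices can be estimated from an existing dataset when the model output may lack a fourth moment. The central quantity is the second moment of the conditional mean given $d$ inputs. We obtain its minimax mean squared error (MSE), up to constant factors, for every $d$, every Hölder smoothness $s$, and every moment order $q\in[2,4)$. With only a second moment, an MSE of order $n^{-1}$ is attainable if and only if $s\ge d/3$, in contrast to the classical threshold $d/4$. Two different slower rates hold below the threshold. A clipped, multiscale, partition-based estimator attains all of these rates. We also derive the minimax rate for the Sobol' index itself, and we give a data-driven choice of the number of bins whose logarithmic cost is optimal.

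## 1 INTRODUCTION

Global sensitivity analysis attributes the variability of a model output $\mathscr Y$ to the model inputs. Its most common measure is the Sobol' index of a group of inputs $\mathbf X_{\mathbf u}$ (Sobol' 2001), which is defined whenever $\mathscr Y$ has a finite, positive variance. Estimating the index requires estimating $g:=\mathbb E(\mathbb E^2(\mathscr Y\mid\mathbf X_{\mathbf u}))$.

Pick-freeze estimators of $g$ need model runs at specially arranged inputs (Janon et al. 2014). When only an existing dataset is available, one can use partitions (Plischke et al. 2013), ranks (Gamboa et al. 2022), nearest neighbors (Devroye et al. 2018), or kernels (Da Veiga et al. 2023). Our starting point is Corollary 1 of Zhang and Chen (2025). It states that a partition-based estimator of $g$ has MSE $\mathscr O(n^{-1})$ when $|\mathbf u|=1$, the inputs are uniform, the conditional mean is Lipschitz, and the output variance is bounded.

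For $d=|\mathbf u|$ inputs and a conditional mean of smoothness $s$, the benchmark MSE is $n^{-1}+n^{-8s/(4s+d)}$, with the threshold $s=d/4$. This rate originates with Bickel and Ritov (1988), and Robins et al. (2008, 2009) developed the regression theory. Recent work weakens the conditions on the input density or on the fitting method, but retains strong conditions on the output. Aronow and Lopatto (2026) and Dobriban et al. (2026) assume a constant conditional variance and bounded conditional fourth moments. The efficient Sobol' index estimator of Dette and Han (2026) assumes $\mathbb E(\mathscr Y^4)<\infty$. Baraud and Maillard (2025) allow heteroscedastic, heavy-tailed errors, but estimate the regression function itself. To our knowledge, the optimal rate for $g$ under an unconditional moment bound of order below four has not been determined.

The result of Zhang and Chen (2025) does not settle this question even for $d=1$, because it implicitly needs a fourth moment. By the Cauchy–Schwarz inequality, their estimator is at least the squared sample mean, so its MSE is infinite whenever $\mathbb E(\mathscr Y^4)=\infty$. The model $\mathscr Y=X_1+X_2^{-1/3}$ with $\mathbf u=\{1\}$ is an example that meets their assumptions.

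We solve the problem for all moment orders $q\in[2,4)$. For $q=2$, the minimax MSE for $g$ is of order

$$
n^{-1}\ \text{ if } s\ge \frac d3,\qquad n^{-6s/(3s+d)}\ \text{ if } \frac d6\le s\le \frac d3,\qquad n^{-8s/(6s+d)}\ \text{ if } s\le \frac d6. \tag{1}
$$

Thus a Lipschitz conditional mean and a second moment permit MSE $\mathscr O(n^{-1})$ for groups of up to three inputs. For four or more inputs, no estimator achieves this rate uniformly. Cai and Low (2005) found nonclassical thresholds caused by sparse signals in Gaussian noise. Here the signal class is an ordinary Hölder ball, and the new threshold is caused by small, unknown regions in which the output is very noisy.

Section 2 constructs the estimator, and Section 3 gives matching upper and lower bounds. Section 4 treats unknown smoothness. Section 5 compares the rates, and Section 6 concludes. All proofs are in the appendices.

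## 2 MULTISCALE PARTITION-BASED METHOD

Let $\mathscr Y=f(\mathbf X)$, where $f$ is measurable and $\mathbf X$ is uniform on $[0,1]^p$. Fix a set $\mathbf u$ of $d$ input indices, $1\le d<p$, and write

$$
m(\mathbf x):=\mathbb E(\mathscr Y\mid \mathbf X_{\mathbf u}=\mathbf x),\qquad g=\int m^2,\qquad S^{\mathbf u}=\frac{g-(\mathbb E\mathscr Y)^2}{\operatorname{Var}(\mathscr Y)}.
$$

The dataset is $\mathscr D=\{(\mathbf X_i,\mathscr Y_i)\}_{i=1}^n$. We write $[y]_c:=\max\{-c,\min\{y,c\}\}$. For a moment order $q\in[2,4)$, define

$$
\beta:=\frac{3q}{q-1}\in(4,6],\qquad s_*:=\frac{2d}{12-\beta}\in\Big(\frac d4,\frac d3\Big].
$$

**Decomposition over partitions.** For $H\in\{1,2^d,4^d,\dots\}$, let $\mathscr B_H$ be the partition of $[0,1]^d$ into $H$ equal cubes, called bins. Let $V_H$ consist of the functions that are polynomials of degree at most $D:=\lceil d/3\rceil-1$ on each bin, and let $\Pi_H$ be the orthogonal projection onto $V_H$. For $d\le3$ these functions are piecewise constant.

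Following the multiwavelet construction of Alpert (1993), fix an orthonormal basis $\psi_1,\dots,\psi_I$ of the orthogonal complement of $V_1$ in $V_{2^d}$. Let $\psi_{B,i}$ be $\psi_i$ translated and dilated to the bin $B$, with its height unchanged. Put

$$
\theta_{B,i}:=\mathbb E\big(\mathscr Y\psi_{B,i}(\mathbf X_{\mathbf u})\mid \mathbf X_{\mathbf u}\in B\big),\qquad \Delta_H:=\frac1H\sum_{B\in\mathscr B_H}\sum_{i=1}^I\theta_{B,i}^2 .
$$

Let $H_0$ be the smallest power of $2^d$ that is at least $\sqrt n$. Sums over $H$ always run over powers of $2^d$. Parseval's identity gives

$$
g=g_0+\Delta,\qquad g_0:=\|\Pi_{H_0}m\|_2^2,\qquad \Delta:=\sum_{H\ge H_0}\Delta_H .
$$

Writing $\Pi_{H_0}(\cdot,\cdot)$ for the projection kernel, we estimate $g_0$ by the usual U-statistic

$$
\widehat g_0:=\frac1{n(n-1)}\sum_{j\ne k}\mathscr Y_j\mathscr Y_k\,\Pi_{H_0}(\mathbf X_{\mathbf u,j},\mathbf X_{\mathbf u,k}). \tag{2}
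$$

**The statistic in one bin.** Draw independent $N_1,N_2,N_3\sim\text{Poisson}(n/6)$. If their sum exceeds $n$, estimate $\Delta$ by zero. Otherwise, take three consecutive, disjoint subsamples of $\mathscr D$ with these sizes.

Fix $B\in\mathscr B_H$, an index $i$, and a threshold $t>0$, and let $\lambda:=n/(6H)$. Each observation in $B$ yields a value $z=\mathscr Y\psi_{B,i}(\mathbf X_{\mathbf u})/t$. With $(k)$ denoting the observations of subsample $k$ that fall in $B$, define

$$
A:=\sum_{(1)}z,\qquad G:=\Big[\sum_{(2)}[z]_1\Big]_1,\qquad W:=\prod_{(3)}\big(1-|[z]_1|^{4-q}\big),\qquad F_{B,i}:=\frac{t^2}{\lambda^2}AGW. \tag{3}
$$

Both $tA/\lambda$ and $tG/\lambda$ estimate $\theta_{B,i}$. The first is left unclipped, so that the bias of the product carries the small factor $\theta_{B,i}$. The weight $W$ suppresses bins that contain many moderately large outputs.

**Number of bins and thresholds.** The tuning depends on a smoothness $s\in(0,s_*]$ and a confidence parameter $\tau\in[1,3\log n]$. Let

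$$
a_H:=H^{-s/d},\qquad \omega(H):=\tau\min\Big\{\frac{H^2}{n^3},\frac H{n^2}\Big\},
$$

and let $H_*$ be the unique real solution of $a_H^\beta=\omega(H)$. Solving this equation gives

$$
a_{H_*}^2=\varepsilon_n(s,\tau):=\min\Big\{\Big(\frac{\tau}{n^3}\Big)^{2s/(\beta s+2d)},\ \Big(\frac{\tau}{n^2}\Big)^{2s/(\beta s+d)}\Big\}. \tag{4}
$$

We have $\varepsilon_n(s,\tau)\ge\varepsilon_n(s_*,1)=n^{-1/2}$ and $(n^2/\tau)^{1/3}\le H_*\le n^2$. For $H_0\le H\le H_*$, define an error allowance $r_H$ and two thresholds:

$$
r_H:=\big(\omega(H)a_H^{\beta-4}\big)^{\frac1{\beta-2}}+\Big(\frac{\tau Ha_H^2}{n^2}\Big)^{\frac13}+\Big(\frac{a_H}n\Big)^{\frac12},\qquad t_H:=\Big(\frac{r_H^2}{\omega(H)}\Big)^{\frac1{4-q}},\qquad U_H:=\frac{Hr_H}{\tau}. \tag{5}
$$

Using $t=t_H$ in (3), set

$$
\widehat\Delta_H:=\frac1H\sum_{B\in\mathscr B_H}\sum_{i=1}^I[F_{B,i}]_{U_H},\qquad \widehat\Delta(s,\tau):=\sum_{H_0\le H\le H_*}\widehat\Delta_H .
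$$

For a conditional mean of smoothness $s>0$, the proposed estimator is

$$
\widehat g:=\widehat g_0+\widehat\Delta(\min\{s,s_*\},1). \tag{6}
$$

## 3 THEORETICAL ANALYSIS OF THE MULTISCALE ESTIMATOR

We first bound the error of the estimator, and then show that no other estimator has a better rate. We use three assumptions.

**Assumption 1** The input vectors in $\mathscr D$ are independent and uniform on $[0,1]^p$.

**Assumption 2** For some $q\in[2,4)$ and $M>0$, $\mathbb E|\mathscr Y|^q\le M^q$.

**Assumption 3** With $k=\lceil s\rceil-1$, the partial derivatives of $m$ of orders $0,\dots,k$ are bounded by $L>0$, and those of order $k$ are $(s-k)$-Hölder with constant $L$.

Let $\mathscr F_s$ be the class of models $f$ satisfying Assumptions 2 and 3. The conditional variance may be unbounded and arbitrarily irregular. Any model with finite variance and a Lipschitz conditional mean belongs to $\mathscr F_1$ for $q=2$ and suitable $L$ and $M$.

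Assumption 1 is in force throughout, and all statements are for sufficiently large $n$. Constants $c,C>0$ depend only on the fixed parameters, never on $n$, $\tau$, or $f$. The symbol $\asymp$ denotes equality up to such constants.

**Proposition 1** Fix $s_0\in(0,s_*]$. There is a constant $C_1=C_1(d,q,L,M,s_0)$ such that, for all $s\in[s_0,s_*]$, $\tau\in[1,3\log n]$, $s'\ge s$, and $f\in\mathscr F_{s'}$,

$$
\mathbb E(\widehat g_0-g_0)^2\le \frac{C_1}n,\qquad \mathbb E\big(\widehat\Delta(s,\tau)-\Delta\big)^2\le C_1\varepsilon_n^2(s,\tau), \tag{7}
$$

$$
\mathbb P\big(|\widehat\Delta(s,\tau)-\Delta|>C_1\varepsilon_n(s,\tau)\big)\le C_1e^{-\tau}\log n. \tag{8}
$$

Appendix A.1 contains the proof. To interpret $H_*$, take $\tau=1$. At the finest partition, clipping at $t$ causes a bias of order $a_Ht^{1-q}$ and leaves a variance of order $t^{4-q}\omega(H)$. Omitting the finer partitions costs $a_H^2$. These three errors balance when $a_H^\beta=\omega(H)$. The two branches of $\omega$ correspond to having fewer or more bins than observations.

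For the lower bound, fix $v_0\in(0,M^2)$. Let $\mathscr G_0$ be the class of models that satisfy Assumption 2 and have $m\equiv0$ and $\operatorname{Var}(\mathscr Y)\ge v_0$. This class is contained in every $\mathscr F_s$.

**Proposition 2** Fix $s\in(0,s_*]$ and $\eta>0$. There is $c_1>0$ with the following property. For $\tau\in[1,3\log n]$, let

$$
\mathscr G_1:=\{f\in\mathscr F_s:\ \mathbb E\mathscr Y=0,\ \operatorname{Var}(\mathscr Y)\ge v_0,\ g\ge c_1\varepsilon_n(s,\tau)\}.
$$

Then $\mathscr G_1$ is nonempty, and every event $E$ determined by $\mathscr D$ and auxiliary randomization satisfies

$$
\inf_{f\in\mathscr G_1}\mathbb P_f(E)\le 2e^{\eta\tau}\Big(\sup_{f\in\mathscr G_0}\mathbb P_f(E)+\frac1n\Big)^{1/2}. \tag{9}
$$

Appendix A.2 contains the proof. In the construction, the conditional mean is carried by rare, large outputs. It can be detected only when two such outputs share a bin. We mask these coincidences by adding a few decoy bins, in which large outputs are more frequent but have mean zero. The decoys are too few to violate Assumption 2.

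The random signs and the chi-square calculation follow the standard method of Ingster and Suslina (2003). The decoys adapt the use of heavy elements in lower bounds for testing closeness of discrete distributions (Valiant 2011; Chan et al. 2014).

The two propositions lead to our main result.

**Theorem 1** For every $q\in[2,4)$, $1\le d<p$, and $s>0$,

$$
\inf_{\widetilde g}\sup_{f\in\mathscr F_s}\mathbb E_f(\widetilde g-g)^2\asymp n^{-2\rho(s)},\qquad
\rho(s):=\begin{cases}1/2,& s\ge s_*,\\[3pt] \dfrac{6s}{\beta s+2d},& d/\beta\le s\le s_*,\\[9pt] \dfrac{4s}{\beta s+d},& s\le d/\beta.\end{cases}
$$

The infimum is over all estimators based on $\mathscr D$, including those that use the inputs outside $\mathbf u$. The estimator (6) attains the rate.

Setting $q=2$ gives $\beta=6$ and hence (1). As $q\uparrow4$, the middle range disappears and the classical exponent is recovered. For every $q<4$, the threshold $s_*$ is strictly larger than $d/4$.

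Estimating $S^{\mathbf u}$ also requires the output mean and variance. Define

$$
\widehat\mu:=\Big[\frac1n\sum_i\mathscr Y_i\Big]_M,\qquad \widehat V:=\max\Big\{v_0,\ \frac1n\sum_i\min\{\mathscr Y_i^2,n^{2/q}\}-\widehat\mu^2\Big\},\qquad \widehat S^{\mathbf u}:=\frac{\widehat g-\widehat\mu^2}{\widehat V}.
$$

**Corollary 1** Over the models in $\mathscr F_s$ with $\operatorname{Var}(\mathscr Y)\ge v_0$, the minimax MSE for $S^{\mathbf u}$ is of order

$$
n^{-2(1-2/q)}+n^{-8s/(\beta s+d)},
$$

and $\widehat S^{\mathbf u}$ attains this order.

Theorem 1 and Corollary 1 are proved in Appendix A.3. At $q=2$, the denominator prevents uniformly consistent estimation of the index. The denominator is common to all input groups, however, so their variance contributions can still be compared at the rates in (1).

## 4 DATA-DRIVEN SELECTION OF THE NUMBER OF BINS

The largest number of bins, $H_*$, depends on $s$. Algorithm 1 removes this dependence by the comparison method of Lepski (1990). It requires $q$, upper bounds $L$ and $M$, and a lower bound $s_0\in(0,s_*)$ on the smoothness.

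**Algorithm 1** Estimation of $g$ with unknown smoothness

1. Set $\tau=3\log n$, $J=\lceil\log n\rceil$, and $s^{(k)}=s_*-k(s_*-s_0)/J$ for $k=0,\dots,J$.
2. Form the closed intervals $\mathscr I_k$ with centers $\widehat\Delta(s^{(k)},\tau)$ and radii $C_1\varepsilon_n(s^{(k)},\tau)$.
3. Find the smallest $k$ for which $\bigcap_{l=k}^J\mathscr I_l$ is nonempty. Let $\widetilde\Delta$ be the point of this intersection closest to $\widehat\Delta(s_*,1)$.
4. Return $\widehat g_{\rm ad}$, the point of $[0,L^2]$ closest to $\widehat g_0+\widetilde\Delta$.

**Theorem 2**

(a) Uniformly over $f\in\mathscr F_s$, the MSE of $\widehat g_{\rm ad}$ is at most $C/n$ if $s\ge s_*$, and at most $C\varepsilon_n^2(s,\log n)$ if $s_0\le s<s_*$.

(b) Let $s<s_*$. Suppose that an estimator has worst-case MSE $\mathscr O(n^{-2\rho(s)-\alpha})$ on $\mathscr F_{s'}$ for some $s'>s$ and $\alpha>0$. Then its worst-case MSE on $\mathscr F_s$ is at least $c\,\varepsilon_n^2(s,\log n)$.

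Appendix B contains the proof. Adaptation costs nothing in rate when $s\ge s_*$. Below the threshold, $n$ is replaced by $n/(\log n)^{1/3}$ for $d/\beta\le s<s_*$, and by $n/(\log n)^{1/2}$ for $s<d/\beta$. Part (b) shows that neither loss can be reduced. Efromovich and Low (1996) established the analogous phenomenon, with the loss $(\log n)^{1/2}$, for the classical quadratic functional problem.

## 5 COMPARISON OF CONVERGENCE RATES

Table 1 specializes the results to a Lipschitz conditional mean. For reference, it includes the unclipped U-statistic (2) with a general number of bins $H$. With only a second moment, the calculation in Appendix A.1 bounds its MSE by $C(n^{-1}+H^2n^{-2}+H^{-4/d})$. The first row optimizes this bound over $H$.

Table 1: Exponent $x$ in the MSE rate $n^{-x}$ for estimating $g$ when $s=1$.

| Setting | $d\le2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=8$ |
|---|---|---|---|---|---|---|
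| $q=2$, U-statistic upper bound | 1 | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 |
| $q=2$, minimax (Theorem 1) | 1 | 1 | 6/7 | 3/4 | 2/3 | 4/7 |
| $q=3$, minimax (Theorem 1) | 1 | 1 | 24/25 | 16/19 | 16/21 | 16/25 |
| Classical rate (bounded output) | 1 | 1 | 1 | 8/9 | 4/5 | 2/3 |

## 6 CONCLUSION

We obtained the minimax rates for $g$ and for the Sobol' index under an unconditional moment bound of any order $q\in[2,4)$, together with the optimal cost of adapting the estimator of $g$ to unknown smoothness. With only a second moment, the parametric rate for $g$ requires smoothness $d/3$. These results concern worst-case rates for uniform inputs. We have not optimized the constants or studied finite-sample performance numerically.

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 1

We begin with the statistic in a single bin.

**Lemma 1** Let $Z$ have mean $\theta$ and a finite $q$th moment. Form $F$ as in (3) from three independent samples of $z=Z/t$, each of size $\text{Poisson}(\lambda)$. If $|\theta|\le t/(2\lambda)$, then, with $\bar\kappa:=\lambda t^{q-4}\mathbb E|Z|^{4-q}$,

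$$
|\mathbb EF-\theta^2|\le3|\theta|t^{1-q}\mathbb E|Z|^q+\theta^2\bar\kappa,
$$

$$
\operatorname{Var}(F)\le4\min\{1,\lambda\}\lambda^{-3}t^{4-q}\mathbb E|Z|^q+8\theta^2\lambda^{-1}\mathbb EZ^2+2\theta^4\bar\kappa .
$$

*Proof.* Write $\zeta=[z]_1$, $\ell=\min\{1,\lambda\}$, and

$$
\mu=\lambda\mathbb Ez,\quad \sigma^2=\lambda\mathbb Ez^2,\quad \nu=\lambda\mathbb E|z|^q,\quad b_k=\lambda\mathbb E|\zeta|^k,\quad \kappa=b_{4-q},\quad \delta=|\lambda\mathbb E\zeta-\mu|.
$$

Then $|\mu|\le1/2$ and $\kappa\le\bar\kappa$. Since $|\zeta|\le1$ and $2\le q<4$,

$$
\delta\le\min\{\nu,\sigma^2\},\quad b_2\le\sigma^2\le b_2+\nu,\quad b_4\le\nu,\quad b_2\le\kappa\le\lambda,\quad b_2^2\le\nu\kappa. \tag{10}
$$

The last inequality is Cauchy–Schwarz. In particular, $\kappa e^{-\kappa}\le\ell$.

The variables $A$, $G$, and $W$ are independent, and $A$ has mean $\mu$ and variance $\sigma^2$. The Poisson generating function gives $\mathbb EW=e^{-\kappa}$. As $0\le W\le1$, we also have $\mathbb EW^2\le e^{-\kappa}$ and $\mathbb E(1-W)^2\le\kappa$.

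Let $T=\sum_{(2)}\zeta$, so that $G=[T]_1$. This compound Poisson sum has $|\mathbb ET-\mu|=\delta$, variance $b_2$, and fourth central moment $b_4+3b_2^2$. Since $(y-1/2)_+\le y^4$ for $y\ge0$,

$$
|G-T|=(|T|-1)_+\le\delta+(|T-\mathbb ET|-1/2)_+\le\delta+(T-\mathbb ET)^4 .
$$

By (10), $|\mathbb EG-\mu|\le2\delta+b_4+3b_2^2\le3\nu(1+\kappa)$. Therefore

$$
|\mathbb E(GW)-\mu|\le3\nu(1+\kappa)e^{-\kappa}+|\mu|(1-e^{-\kappa})\le3\nu+|\mu|\kappa .
$$

Multiplying by $(t/\lambda)^2|\mu|$ proves the bias bound.

For the variance, independence gives

$$
\operatorname{Var}(AGW)=\sigma^2\mathbb E(G^2W^2)+\mu^2\operatorname{Var}(GW).
$$

We have $\mathbb EG^2\le\ell$, because $|G|\le1$ and $G=0$ when the second sample is empty. We also have $\mathbb EG^2\le\min\{1,b_2+(|\mu|+\delta)^2\}\le b_2+2\mu^2+2\delta$. Using $\sigma^2\le\nu+b_2$ and then (10),

$$
\sigma^2\mathbb E(G^2W^2)\le\nu\ell+b_2e^{-\kappa}(b_2+2\mu^2+2\nu)\le4\nu\ell+2\mu^2\sigma^2 .
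$$

Next, $\mathbb E(G-\mu)^2\le\min\{9/4,b_2+\delta^2\}\le b_2+3\delta/2\le3\sigma^2$. Since $GW-\mu=(G-\mu)W-\mu(1-W)$, it follows that $\operatorname{Var}(GW)\le6\sigma^2+2\mu^2\kappa$. Hence

$$
\operatorname{Var}(AGW)\le4\nu\ell+8\mu^2\sigma^2+2\mu^4\kappa .
$$

Multiplying by $(t/\lambda)^4$ proves the variance bound. □

The next lemma records the properties of the tuning (5). We drop the dependence on $H$ from the notation and write $\varepsilon=\varepsilon_n(s,\tau)$.

**Lemma 2** Uniformly over $s\in[s_0,s_*]$, $\tau\in[1,3\log n]$, and $H_0\le H\le H_*$:

(i) $at^{1-q}\le r$ and $a^2\lambda t^{q-4}\le r$;

(ii) $\tau a^2/n=o(r^2)$, $\tau a^2/H=o(r)$, and $\lambda a=o(t)$;

(iii) $\sum_{H_0\le H\le H_*}r_H\le C\varepsilon$.

*Proof.* (i) The first term of $r$ gives $t^{4-q}=r^2/\omega\ge(a/r)^{\beta-4}$. Since $\beta-4=(4-q)/(q-1)$, this means $t^{q-1}\ge a/r$. Also $\lambda\omega\le\tau H/n^2$, so the second term of $r$ gives $a^2\lambda t^{q-4}=a^2\lambda\omega/r^2\le r$.

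(ii) We have $r^2\ge a/n$, $H\ge\sqrt n$, and $\tau a\le3n^{-s_0/(2d)}\log n\to0$. These facts give the first two claims. For $H\le H_*$ we have $\omega\le a^\beta\le1$, so the first term of $r$ gives $r\ge\omega^{2/\beta}\ge\omega^{1/2}$. Thus $t\ge1$ and $t^2\ge t^{4-q}=r^2/\omega$. Since $\lambda^2\omega\le\tau/n$, we obtain $(\lambda a/t)^2\le\tau a^2/(nr^2)\to0$.

(iii) The third terms of $r_H$ sum to at most $Cn^{-1/2}\le C\varepsilon$. The ratio $\omega(H)/H$ is nondecreasing, $s/d\le1/3$, and $\beta\le6$. Consequently, each of the first two terms is at most $(H/H_*)^{1/12}$ times its value at $H_*$. It suffices to bound these two values by $\varepsilon$.

The first value equals $a_{H_*}^2=\varepsilon$. For the second, we need $\tau H_*/n^2\le\varepsilon^2$. If $H_*\ge n$, then $\tau H_*/n^2=\omega(H_*)=\varepsilon^{\beta/2}\le\varepsilon^2$. If $H_*<n$, then

$$
\frac{\tau H_*}{n^2}=\Big(\frac{\tau\,\omega(H_*)}n\Big)^{1/2}=\varepsilon\, n^{-1/2}\cdot\tau^{1/2}\varepsilon^{\beta/4-1}\le\varepsilon^2 .
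$$

The last step uses $n^{-1/2}\le\varepsilon$, $\beta>4$, and the fact that $\varepsilon$ is bounded by a fixed negative power of $n$. □

*Proof of Proposition 1.* The statistic $\widehat g_0$ is unbiased for $g_0$. The projection kernel is bounded by $CH_0$ and vanishes unless its arguments share a bin, so $\|\Pi_{H_0}m\|_\infty\le C$. The variance formula for U-statistics gives

$$
\operatorname{Var}(\widehat g_0)\le\frac4n\mathbb E\big(\mathscr Y^2(\Pi_{H_0}m)^2(\mathbf X_{\mathbf u})\big)+\frac{CH_0^2}{n^2}(\mathbb E\mathscr Y^2)^2\le\frac Cn .
$$

Each $\psi_{B,i}$ is orthogonal on $B$ to polynomials of degree at most $D$, and $s\le\min\{s',D+1\}$. Taylor's theorem therefore yields $|\theta_{B,i}|\le Ca_H$, with $C$ depending only on $d$ and $L$. Hence

$$
\sum_{H>H_*}\Delta_H\le C\varepsilon. \tag{11}
$$

Extend $\mathscr D$ to an infinite independent sequence. We first analyze the version of the estimator that always uses its three Poisson subsamples. For fixed $H$, the data in different bins are then independent. Lemma 2(ii) shows that Lemma 1 applies in every bin, with $Z$ distributed as $\mathscr Y\psi_{B,i}(\mathbf X_{\mathbf u})$ given $\mathbf X_{\mathbf u}\in B$.

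For $0<k\le q$, the average of $\mathbb E|Z|^k$ over the bins is at most $C\mathbb E|\mathscr Y|^k\le C$. Moreover, $\min\{1,\lambda\}/(H\lambda^3)\le216\,\omega/\tau$. Lemmas 1 and 2 give

$$
\frac1H\sum_{B,i}|\mathbb EF_{B,i}-\theta_{B,i}^2|\le C(at^{1-q}+a^2\lambda t^{q-4})\le Cr, \tag{12}
$$

$$
\frac1{H^2}\sum_{B,i}\operatorname{Var}(F_{B,i})\le C\Big(\frac{t^{4-q}\omega}\tau+\frac{a^2}n+\frac{a^2r}H\Big)\le\frac{Cr^2}\tau. \tag{13}
$$

We next account for the clipping at $U=Hr/\tau$. By Lemma 2(ii), $\theta_{B,i}^2\le U/2$. Omitting subscripts,

$$
|[F]_U-F|\le|\mathbb EF-\theta^2|+(|F-\mathbb EF|-U/2)_+\le|\mathbb EF-\theta^2|+\frac{(F-\mathbb EF)^2}{2U}.
$$

With (12) and (13), this gives $|\mathbb E\widehat\Delta_H-\Delta_H|\le Cr$. Clipping is 1-Lipschitz and so does not increase variance. Since $I$ is fixed and the bins are independent, $\operatorname{Var}(\widehat\Delta_H)\le Cr^2/\tau$.

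Each bin contributes at most $Ir/\tau$ in absolute value to $\widehat\Delta_H$. The preceding bounds and Bernstein's inequality thus yield

$$
\mathbb E(\widehat\Delta_H-\Delta_H)^2\le Cr_H^2,\qquad \mathbb P(|\widehat\Delta_H-\Delta_H|>Cr_H)\le2e^{-\tau}.
$$

There are at most $C\log n$ partitions. Minkowski's inequality, a union bound, Lemma 2(iii), and (11) prove (7) and (8) for this version of the estimator.

The actual estimator differs from it only when $N_1+N_2+N_3>n$. This event has probability at most $e^{-n/6}$, and on it the error is $\Delta\le L^2$. Both bounds therefore persist. □

### A.2 Proof of Proposition 2

The dataset records all inputs of a deterministic model. We first show that the inputs outside $\mathbf u$ do not help in the worst case. Write $f\sim P$ if $(\mathbf X_{\mathbf u},f(\mathbf X))$ has law $P$.

**Lemma 3** For every event $E$ as in Proposition 2, there is a $[0,1]$-valued function $T_E$ of the pairs $(\mathbf X_{\mathbf u,i},\mathscr Y_i)_{i\le n}$ such that, for every law $P$ with uniform first marginal,

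$$
\inf_{f\sim P}\mathbb P_f(E)\le\mathbb E_PT_E\le\sup_{f\sim P}\mathbb P_f(E).
$$

*Proof.* Let $T_E$ be the conditional probability of $E$, given the pairs, when the inputs outside $\mathbf u$ are replaced by independent uniform variables.

Fix $k\notin\mathbf u$, and let $Q(\mathbf x,\cdot)$ be the conditional quantile function of $\mathscr Y$ under $P$. Split $[0,1]^d$ into $R$ cells of equal volume, and let $j(\mathbf x)$ index the cell containing $\mathbf x$. For independent uniform variables $\Xi_1,\dots,\Xi_R$, define

$$
f_\Xi(\mathbf X):=Q\big(\mathbf X_{\mathbf u},\,(X_k+\Xi_{j(\mathbf X_{\mathbf u})})\bmod1\big).
$$

Every realization satisfies $f_\Xi\sim P$. With probability at least $1-n^2/R$, the $n$ observations occupy distinct cells. Given any such inputs, the $n$ second arguments of $Q$ are independent and uniform. Thus the average of $\mathbb P_{f_\Xi}(E)$ over $\Xi$ is within $n^2/R$ of $\mathbb E_PT_E$. Let $R\to\infty$. □

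*Proof of Proposition 2.* Fix a nonzero smooth function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Let $K\ge1$ be a constant to be chosen below. Let $H$ be the smallest $d$th power of an integer with $H\ge KH_*$, so that $H\le2^dKH_*$.

Partition $[0,1]^d$ into $H$ equal cubes, and let $\phi_B$ be $\phi$ translated and dilated to $B$. Set $a=c_0H^{-s/d}$. For a small $c_0$ not depending on $K$, every function $a\sum_B\xi_B\phi_B$ with $\xi_B\in\{-1,0,1\}$ satisfies Assumption 3.

Fix $b\in(\sqrt{v_0},M)$ and $\gamma=(M^q-b^q)/3$. In this proof, put

$$
t=\Big(\frac\gamma a\Big)^{1/(q-1)},\qquad \pi=\frac at,\qquad \lambda=\frac{2n}H,\qquad \pi'=\frac1{2\max\{1,\lambda\}},\qquad \delta=\frac\pi{\pi'} .
$$

Then $\pi t^q=\gamma$ and $\pi^3=C_2H^{-\beta s/d}$, where $C_2$ does not depend on $K$. By the definition of $H_*$, for some $c_K>0$,

$$
c_K\,\omega(H)\le\pi^3\le C_2\,\omega(H)/K. \tag{14}
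$$

We have $\pi\to0$ and $(\pi\lambda)^3\le C\tau/H\to0$, so $\delta\to0$. Moreover,

$$
(H\delta)^3\ge c_K\,\omega(H)\max\{H,n\}^3\ge c_KH^2\ge c_Kn. \tag{15}
$$

*The two priors.* Declare each bin, independently, to be a decoy with probability $\delta$ and ordinary otherwise. In a decoy bin, let

$$
\mathbb P(\mathscr Y=\pm t\mid\mathbf x)=\frac{\pi'}2,\qquad \mathbb P(\mathscr Y=\pm b\mid\mathbf x)=\frac{1-\pi'}2 .
$$

In an ordinary bin $B$, let

$$
\mathbb P(\mathscr Y=\pm t\mid\mathbf x)=\frac{\pi(1\pm\xi_B\phi_B(\mathbf x))}2,\qquad \mathbb P(\mathscr Y=\pm b\mid\mathbf x)=\frac{1-\pi}2 .
$$

Under prior 0, all $\xi_B$ are zero. Under prior 1, they are independent uniform signs. The conditional mean is zero on decoy bins and $a\xi_B\phi_B$ on ordinary bins.

Call a realization admissible if it has at most $2H\delta$ decoys. By the Chernoff bound and (15), admissibility fails with probability at most $e^{-H\delta/3}\le1/n$. An admissible realization satisfies

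$$
\mathbb P(|\mathscr Y|=t)\le\pi+2\delta\pi'=3\pi,\qquad \mathbb E|\mathscr Y|^q\le b^q+3\gamma=M^q .
$$

It also has $\mathbb E\mathscr Y=0$ and $\operatorname{Var}(\mathscr Y)\ge b^2>v_0$, since $t>b$ for large $n$. Under prior 1 it has

$$
g\ge(1-2\delta)a^2\|\phi\|_2^2\ge c_1\varepsilon_n(s,\tau),
$$

with $c_1>0$ depending on $K$. Thus every model that induces an admissible law from prior $j$ belongs to $\mathscr G_j$.

*Distance between the mixtures.* Suppose that a $\text{Poisson}(2n)$ number of pairs $(\mathbf X_{\mathbf u},\mathscr Y)$ is observed. Under either prior, the rescaled point processes in the $H$ bins are independent and identically distributed. Let $P_\xi$ be the law of this process in an ordinary bin with sign $\xi$, and let $P_\star$ be its law in a decoy bin. With $\bar P=(P_1+P_{-1})/2$, the one-bin mixtures are

$$
Q_0=(1-\delta)P_0+\delta P_\star,\qquad Q_1=(1-\delta)\bar P+\delta P_\star .
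$$

Consider Poisson processes with intensities $h$ and $h'$, and a reference process with intensity $h_\star$. Under the reference law, the product of the two likelihood ratios has expectation $\exp\{\int(h-h_\star)(h'-h_\star)/h_\star\}$. In our case the terms linear in a sign cancel between the outputs $t$ and $-t$. Hence, for $\xi,\xi'\in\{-1,0,1\}$,

$$
\int\frac{dP_\xi\,dP_{\xi'}}{dP_\star}=e^{\Lambda_0+\xi\xi'\Lambda_1},\qquad \Lambda_0=\frac{\lambda(\pi'-\pi)^2}{\pi'(1-\pi')}\le1,\qquad \Lambda_1=\frac{\lambda\pi^2\|\phi\|_2^2}{\pi'}\le\frac12 .
$$

Since $Q_0\ge\delta P_\star$,

$$
\chi^2(Q_1,Q_0)\le\frac1\delta\int\frac{(d\bar P-dP_0)^2}{dP_\star}=\frac{e^{\Lambda_0}(\cosh\Lambda_1-1)}\delta\le\frac{2\Lambda_1^2}\delta\le\frac{2\lambda^2\pi^3}{\pi'} .
$$

Using (14),

$$
H\chi^2(Q_1,Q_0)\le32\pi^3\max\Big\{\frac{n^2}H,\frac{n^3}{H^2}\Big\}=\frac{32\pi^3\tau}{\omega(H)}\le\frac{32C_2\tau}K .
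$$

Choose $K\ge\max\{1,16C_2/\eta\}$. Then $1+\chi^2(Q_1^{\otimes H},Q_0^{\otimes H})\le e^{2\eta\tau}$.

*Return to sample size $n$.* Let $T$ be $T_E$ applied to $n$ of the observed pairs, chosen and ordered at random. Set $T=0$ if fewer than $n$ pairs are observed. Write $\mathbb E_j$ for expectation under $Q_j^{\otimes H}$. Lemma 3, the admissibility bound, and $\mathbb P(\text{Poisson}(2n)\ge n)\to1$ give

$$
\mathbb E_0T\le\sup_{f\in\mathscr G_0}\mathbb P_f(E)+\frac1n,\qquad \mathbb E_1T\ge\frac12\inf_{f\in\mathscr G_1}\mathbb P_f(E).
$$

Finally, Cauchy–Schwarz and $T^2\le T$ give $\mathbb E_1T\le e^{\eta\tau}(\mathbb E_0T)^{1/2}$. This proves (9). □

### A.3 Proofs of Theorem 1 and Corollary 1

We use the following two-point bound. Suppose that two laws of $(\mathbf X_{\mathbf u},\mathscr Y)$ satisfy the class constraints, their target values differ by $h$, and their $n$-fold products are within total variation distance $1/2$. Then the minimax MSE is at least $h^2/16$. To see this, apply Lemma 3 to the event that the estimate is closer to the second target value. The two resulting error probabilities sum to at least $1/2$.

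*Proof of Theorem 1.* By (4), $\varepsilon_n(\min\{s,s_*\},1)=n^{-\rho(s)}$. The upper bound follows from (7).

For the lower bound with $s\le s_*$, take $\tau=\eta=1$ in Proposition 2 and let $E=\{\widetilde g\ge c_1n^{-\rho(s)}/2\}$. Suppose that the worst-case MSE of $\widetilde g$ is at most $w\,c_1^2n^{-2\rho(s)}/4$. Markov's inequality and (9) give

$$
1-w\le2e\,(w+1/n)^{1/2}.
$$

This forces $w$ to be bounded away from zero.

For $s>s_*$, let $\mathscr Y\in\{-b,b\}$ be independent of $\mathbf X_{\mathbf u}$, with mean $\mu_0=\min\{b,L\}/2$ or $\mu_0+cn^{-1/2}$. The Kullback–Leibler divergence between the two $n$-fold products is at most $Cc^2$, and the values of $g$ differ by at least $2\mu_0cn^{-1/2}$. For small $c$, Pinsker's inequality and the two-point bound give a lower bound of order $n^{-1}$. □

*Proof of Corollary 1.* We first note that

$$
\min\{1-2/q,\ \rho(s)\}=\min\{1-2/q,\ 4s/(\beta s+d)\}. \tag{16}
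$$

This is immediate for $s\le d/\beta$. For $s>d/\beta$, both $\rho(s)$ and $4s/(\beta s+d)$ are at least $2/\beta$, and $2/\beta\ge1-2/q$ because $q<4$.

The truncated second moment in $\widehat V$ has absolute bias at most $M^qn^{2/q-1}$ and variance at most $M^qn^{4/q-2}$. The MSE of $\widehat\mu^2$ is at most $C/n$. Since $0\le S^{\mathbf u}\le1$,

$$
v_0|\widehat S^{\mathbf u}-S^{\mathbf u}|\le|\widehat g-g|+|\widehat\mu^2-(\mathbb E\mathscr Y)^2|+|\widehat V-\operatorname{Var}(\mathscr Y)|.
$$

Theorem 1 and (16) give the upper bound.

For $s\le d/\beta$, we have $S^{\mathbf u}=0$ on $\mathscr G_0$ and $S^{\mathbf u}\ge c_1\varepsilon_n(s,1)/M^2$ on $\mathscr G_1$. The argument for Theorem 1 gives the lower bound $cn^{-2\rho(s)}$.

It remains to prove the lower bound $cn^{-2(1-2/q)}$ for every $s$. Let $P$ be a fixed law with $\mathscr Y\in\{-b,b\}$ whose conditional mean is a small positive multiple of $\phi$. Its Sobol' index is $S=g/b^2>0$. Let $P'$ be obtained from $P$ by replacing the output, with probability $w=1/(2n)$, by an independent symmetric value $\pm t$, where $wt^q=\gamma$.

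Both laws satisfy the class constraints, and their $n$-fold products are within total variation distance $1/2$. The index under $P'$ is

$$
S'=\frac{(1-w)^2g}{(1-w)b^2+wt^2}\le\frac g{b^2+wt^2}.
$$

Since $wt^2=\gamma^{2/q}(2n)^{-(1-2/q)}$, we have $S-S'\ge cn^{-(1-2/q)}$. The two-point bound completes the proof. □

## B PROOF FOR SECTION 4

*Proof of Theorem 2.* (a) Let $k$ be the smallest index with $s^{(k)}\le s$. By (8), the event that $\Delta\in\mathscr I_l$ for all $l\ge k$ has probability at least $1-Cn^{-3}\log^2n$. Both $g$ and $\widehat g_{\rm ad}$ lie in $[0,L^2]$, so the complement of this event contributes $o(1/n)$ to the MSE. On the event, the index selected in Step 3 is at most $k$.

If $s\ge s_*$, then $k=0$ and the selected intersection contains $\Delta$. Projection onto it cannot increase the distance to $\Delta$, so $|\widetilde\Delta-\Delta|\le|\widehat\Delta(s_*,1)-\Delta|$. The bound $C/n$ follows from (7).

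If $s<s_*$, then $\widetilde\Delta$ and $\Delta$ both lie in $\mathscr I_k$. The exponents in (4) are Lipschitz in $s$, and $0\le s-s^{(k)}\le C/\log n$. Hence

$$
|\widetilde\Delta-\Delta|\le2C_1\varepsilon_n(s^{(k)},3\log n)\le C\varepsilon_n(s,\log n).
$$

Adding the error of $\widehat g_0$ proves the claim.

(b) We may assume that $\alpha\le1$. Apply Proposition 2 with $\tau=\log n$, $\eta=\alpha/4$, and $E=\{\widetilde g\ge c_1\varepsilon_n(s,\log n)/2\}$, where $\widetilde g$ is the given estimator. Since $\mathscr G_0\subset\mathscr F_{s'}$ and $\varepsilon_n(s,\log n)\ge n^{-\rho(s)}$, Markov's inequality gives $\sup_{\mathscr G_0}\mathbb P_f(E)\le Cn^{-\alpha}$.

By (9), $\inf_{\mathscr G_1}\mathbb P_f(E)\le Cn^{-\alpha/4}\to0$. Thus, for some $f\in\mathscr F_s$, the error is at least $c_1\varepsilon_n(s,\log n)/2$ with probability at least $1/2$. □
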